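\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\title{Krasovskii-Constrained Reinforcement Learning with Optimal, Polylogarithmic Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many transitions of an unknown nonlinear system must be observed before it can be stabilized? For dynamics in a smooth reproducing kernel Hilbert space that admit a Krasovskii certificate with margin $\epsilon$, Lale et al.\ gave the bound $\tilde{\mathcal O}(\epsilon^{-6})$ under persistent excitation. For the Gaussian kernel in $d$ state and input variables, we show that
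\[
\frac{1+o(1)}{d!}\left(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{d}
\]
transitions suffice when they are drawn from any fixed density. A single trajectory of an accessible system costs a constant factor more. The bound is minimax optimal, including its leading constant, when the norm bounds may grow polylogarithmically in $1/\epsilon$. Its order is optimal even for learners that may return any continuous feedback. We also give a controller that needs no excitation and no initial policy. It drives the state to an equilibrium, and its number of policy changes is at most $e$ times the displayed quantity.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) can design controllers for plants that are hard to model. On physical equipment, however, a low training cost is not enough. The closed loop has to be stable, and the experiments needed to ensure this are expensive.

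Control theory supplies certificates for this purpose. Krasovskii's method, like contraction analysis \cite{LS}, reduces stability to a matrix inequality on the closed-loop Jacobian. Lale, Shi, Qu, Azizzadenesheli, Wierman and Anandkumar \cite{KCRL} impose this inequality on a learned model, in a method called Krasovskii-Constrained RL (KCRL). Their main result \cite[Theorem 4]{KCRL} states that if some policy satisfies the inequality with margin $\epsilon$, then $\tilde{\mathcal O}(\epsilon^{-6})$ transitions yield a stabilizing policy.

That result assumes that the metric in the certificate is known and that an initial controller persistently excites all of the model's random features. It has no accompanying lower bound. It therefore leaves open how many samples stabilization requires, and what can be done without excitation.

\textbf{Contributions.} Let $d$ be the number of state and input variables. Let $B$ bound the kernel norm of the dynamics, and let $L_u$ bound the Lipschitz constants of the policies. Define
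\begin{equation}\label{eq:N}
\Lambda=\frac{B(1+L_u)}{\epsilon},\qquad m_\Lambda=\frac{2\log\Lambda}{\log\log\Lambda},\qquad N_\Lambda=\frac{m_\Lambda^d}{d!}.
\end{equation}
We prove the following for the Gaussian kernel, as $\Lambda\to\infty$ in fixed dimension. The metric is unknown throughout.
\begin{enumerate}
\item A globally stabilizing policy can be learned from $(1+o(1))N_\Lambda$ independent transitions, or from $\mathcal O(N_\Lambda)$ steps of one trajectory of an accessible system (Theorem~\ref{thm:main}). The data may be confined to a small region. With observation noise, the exponent $6$ improves to $2+o(1)$.
\item With no assumption on the data, at most $eN_\Lambda$ policy changes make the state converge to an equilibrium (Theorem~\ref{thm:online}). For every other smooth kernel the count is $\Lambda^{o(1)}$.
\item The constant in $(1+o(1))N_\Lambda$ and the exponent $2$ cannot be improved, even by randomized learners with a simulator. Learners that may leave the policy class still need $(4^{-d}-o(1))N_\Lambda$ samples (Theorem~\ref{thm:lower}).
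\end{enumerate}

\section{Related Work}
\textit{Model-based RL in dynamical systems.} The problem and the constrained policy search come from \cite{KCRL}, which is the closest work. Kakade et al.\ \cite{Kakade} bound episodic regret for kernelized dynamics. Musavi et al.\ \cite{Musavi} show that passive exploration identifies systems with finitely many analytic features, by verifying the small-ball condition of \cite{Simch}. Their small-ball constants are not quantified. In our setting the number of features grows, so we need such constants explicitly, together with an oversampling factor that tends to one.

\textit{Lyapunov-based policy learning.} Kernel error bounds are used to design stabilizing controllers in \cite{Hu1,Schimp}. Hu et al.\ \cite{Hu2} enforce contraction from data and leave the use of kernel estimates open. Koochakzadeh and Makin \cite{KM} prove sharp rates for a different objective, namely the probability of a finite-horizon Lyapunov violation after learning from demonstrations.

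\textit{Control without excitation.} Keeping a controller until the data refute it is the idea of unfalsified control \cite{Safonov}. Ho et al.\ \cite{Ho} obtain mistake bounds by following consistent models, and Umlauft and Hirche \cite{UH} trigger Gaussian process updates with a Lyapunov condition. Our second algorithm belongs to this family. Its analysis adapts the volume arguments used for the eluder dimension \cite{RVR,Huang} and for greedy approximation \cite{DPW}. We apply them to normalized secants of the feature map. This makes the number of updates independent of how closely the state approaches the equilibrium.

\textit{Approximation theory.} Gaussian kernel interpolation converges superexponentially on well-spread points \cite{RZ}. Karvonen \cite{Karvonen} gives nearly matching bounds in one variable, and \cite{NU} analyzes optimized designs. A polylogarithmic upper bound for \emph{designed} experiments can be deduced from such results, and we do not claim that observation as new. They do not address passive dependent data or unexcited trajectories. Nor do they give lower bounds for stabilization, which does not in general require recovering the model. Our lower bounds use Gaussian priors, as is standard in information-based complexity \cite{TWW}. One of them uses a Chebyshev curve of the kind studied in \cite{Bos}.

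\section{Preliminaries}
\subsection{Control Problem}
The plant is
\[
x_{t+1}=F(\phi_t),\qquad \phi_t=(x_t,u_t)\in\X\times\U,
\]
where $\X\subset\R^n$ and $\U\subset\R^p$ are known compact convex sets with nonempty interior, and $d=n+p$. Fix $R\ge1$ with $\X\times\U\subseteq\Omega:=\{\|\phi\|\le R\}$. The learner is given policies $g_\theta:\X\to\U$, $\theta\in\Theta$, and a control cost $\mathcal J(\theta)$. We write $F_\theta(x)=F(x,g_\theta(x))$ for the closed loop and $G(x,\theta)=\partial F_\theta(x)$ for its Jacobian. We also write $\|v\|_M^2=v^\top Mv$.

\subsection{Stability}
\begin{definition}\label{def:stab}
A feedback is \emph{stabilizing} if its closed loop has a Lyapunov stable equilibrium to which every trajectory in $\X$ converges.
\end{definition}
This implies the local attractivity of the equilibrium set stated in \cite{KCRL}. It is also what the constraint of \cite{KCRL} enforces, as Proposition~\ref{prop:stab} shows.

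\subsection{System Dynamics}
Unless stated otherwise, $\HH$ is the reproducing kernel Hilbert space of $\kappa(\phi,\phi')=e^{-\|\phi-\phi'\|^2/2}$. Other bandwidths reduce to this one by scaling. By \cite{Minh}, $\HH$ consists of the functions
\begin{equation}\label{eq:norm}
f(\phi)=e^{-\|\phi\|^2/2}\sum_{\alpha\in\mathbb N^d}c_\alpha\phi^\alpha\qquad\text{with}\qquad \|f\|_\HH^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty .
\end{equation}
Put $\|F\|_\HH^2=\sum_i\|F_i\|_\HH^2$ and $\psi(\phi)=(e^{-\|\phi\|^2/2}\phi^\alpha/\sqrt{\alpha!})_\alpha\in\ell^2$. If $\|F\|_\HH\le B$, then $F=\mathsf W\psi$ for a linear operator with $\|\mathsf W\|\le B$.

Let $\psi_j$ collect the coordinates with $|\alpha|=j$. Up to a linear isometry, $\psi_j(\phi)=e^{-\|\phi\|^2/2}\phi^{\otimes j}/\sqrt{j!}$. Since $\|\phi\|e^{-\|\phi\|^2/2}\le1$ and $R^j+jR^{j-1}\le(2R)^j$,
\begin{equation}\label{eq:block}
\|\psi_j\|,\ \|\partial\psi_j\|\le (2R)^j/\sqrt{j!}\qquad\text{on }\Omega .
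\end{equation}

\subsection{Taylor Features and Approximation Guarantees}
The letters $C,c$ denote positive constants that may change between occurrences. They may depend on $d$, $R$ and the parameters $k,\omega,\eta$ introduced below, but not on $m$, $\Lambda$ or the policy class. By Stirling's formula, if $m=(a+o(1))m_\Lambda$ with $a>0$ fixed, then
\begin{equation}\label{eq:stirling}
\sqrt{m!}=\Lambda^{a+o(1)},\qquad C^m=\Lambda^{o(1)},\qquad \binom{m+d}{d}=(a^d+o(1))N_\Lambda .
\end{equation}

In place of random Fourier features we use rescaled Taylor features \cite{Cotter}:
\[
z(\phi)=e^{-\|\phi\|^2/2}(\phi^\alpha)_{|\alpha|\le m}\in\R^D,\qquad D=\binom{m+d}{d}.
\]
Summing the squares of \eqref{eq:block} over $j>m$ gives a decomposition $F=W_*^\top z+r$ such that, on $\Omega$,
\begin{equation}\label{eq:tail}
\|r\|,\ \|\partial r\|\le C^mB/\sqrt{m!},\qquad \|z\|,\ \|\partial z\|\le C^m .
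\end{equation}

We need two facts about polynomials. The first is the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $\mathcal K\subset\R^d$ is a convex body, $E\subseteq\mathcal K$ has positive volume and $\deg P\le m$, then
\begin{equation}\label{eq:remez}
\sup_{\mathcal K}|P|\le\left(\frac{4d\,\vol \mathcal K}{\vol E}\right)^m\sup_E|P|.
\end{equation}
For the second, let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative. The points $\zeta_\alpha=\alpha/(2m)$, $|\alpha|\le m$, have the degree-$m$ Lagrange basis
\[
\ell_\alpha(y)=\binom{m-2m\sum_iy_i}{m-|\alpha|}\prod_{i=1}^d\binom{2my_i}{\alpha_i},\qquad \ell_\alpha(\zeta_\beta)=\mathbf 1\{\alpha=\beta\}.
\]
A binomial factor with lower index $j$ has norm at most $((2d+1)m)^j/j!\le e^{(2d+1)m}$. Expanding $P=\sum_\alpha P(\zeta_\alpha)\ell_\alpha$, we obtain
\begin{equation}\label{eq:coef}
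\|\ell_\alpha\|_1\le C^m,\qquad \|P\|_1\le C^m\sup_\Omega|P|\quad\text{whenever }\deg P\le m .
\end{equation}

\section{Learning Framework}
We give two algorithms. Taylor-KCRL fits a model to exploratory data and then designs a policy. Secant-KCRL does not explore, and revises its model only when a stability test fails.

\subsection{Model Learning}
Taylor-KCRL observes pairs $(\phi_t,x_t^+)$, $t=1,\dots,\tau$, where $x_t^+=F(\phi_t)+w_t$. As in \cite{KCRL}, $w_t=0$ unless we say otherwise. It computes the least-squares model
\begin{equation}\label{eq:ls}
\hat F=\hat W^\top z,\qquad \hat W=S^{-1}\sum_{t=1}^\tau z(\phi_t)(x_t^+)^\top,\qquad S=\sum_{t=1}^\tau z(\phi_t)z(\phi_t)^\top .
\end{equation}

Secant-KCRL stores vectors $v=\psi(\phi_{t+1})-\psi(\phi_t)$ from its own noise-free trajectory. For each of them, $\mathsf Wv=x_{t+2}-x_{t+1}$ has been observed. Let $\Pi$ be the orthogonal projection onto their span. For any difference $v$ of two feature vectors, $\mathsf W\Pi v$ and $\|v-\Pi v\|$ can then be computed from kernel evaluations and the stored transitions.

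\subsection{Stable Policy Design}
Let $\hat G(x,\theta)$ be the Jacobian of $x\mapsto\hat F(x,g_\theta(x))$. Taylor-KCRL minimizes $\mathcal J(\theta)$ under the constraint of \cite{KCRL}, with the metric as an additional variable:
\begin{equation}\label{eq:lmi}
0\prec M\preceq I,\qquad \hat G(x,\theta)^\top M\hat G(x,\theta)-M\preceq-\tfrac\epsilon2I\quad\text{for all }x\in\X .
\end{equation}
Secant-KCRL uses an optimistic constraint. It requires $\epsilon I\preceq M\preceq I$ and, for all $x,y\in\X$,
\begin{equation}\label{eq:opt}
\|\mathsf W\Pi v\|_M-B\|v-\Pi v\|\le\|x-y\|_M-\tfrac\epsilon2\|x-y\|,\qquad v=\psi(x,g_\theta(x))-\psi(y,g_\theta(y)).
\end{equation}
Along a trajectory, Krasovskii's function $\|F_\theta(x)-x\|_M^2$ equals $\|x_{t+1}-x_t\|_M^2$. Its decrease can therefore be tested without knowing the model or the equilibrium:
\begin{equation}\label{eq:test}
\|x_{t+2}-x_{t+1}\|_M\le\|x_{t+1}-x_t\|_M-\tfrac\epsilon4\|x_{t+1}-x_t\| .
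\end{equation}

\begin{algorithm}[h]
\caption{Secant-KCRL}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B$, $\epsilon$ and the policy class. Set $\Pi=0$.
\FOR{each epoch}
\STATE Choose $\theta$ and $\epsilon I\preceq M\preceq I$ satisfying \eqref{eq:opt}.
\STATE Apply $g_\theta$ until two consecutive transitions of this epoch violate \eqref{eq:test}.
\STATE Store $\psi(\phi_{t+1})-\psi(\phi_t)$ for these transitions and update $\Pi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our guarantees hold for every feasible point, so the cost may be optimized by any method. We assume that a feasible point can be found when one exists. This plays the role of the convergence hypothesis on the primal-dual solver in \cite{KCRL}. We make no claim about running time.

\section{Main Result: Optimal Stability Guarantees}
\begin{assumption}[Regularity]\label{a:reg}
$\|F\|_\HH\le B$ and $F(\X\times\U)\subseteq\X$. Every $g_\theta$ is continuously differentiable and $L_u$-Lipschitz.
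\end{assumption}
\begin{assumption}[Krasovskii Margin]\label{a:kra}
There are unknown $\theta_*\in\Theta$ and $0\prec M_*\preceq I$ such that $G(x,\theta_*)^\top M_*G(x,\theta_*)-M_*\preceq-\epsilon I$ on $\X$.
\end{assumption}
\begin{assumption}[Non-Degenerate Data]\label{a:data}
The points $\phi_t\in\Omega$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. There are an integer $k\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every $t\ge0$, the conditional law of $\phi_{t+k}$ given $\mathcal F_t$ assigns mass at most $\omega(\vol E)$ to every Borel set $E$.
\end{assumption}

Since $\|F(\phi)\|\le B$ everywhere, the invariance in Assumption~\ref{a:reg} is automatic when $\X$ contains the ball of radius $B$ about the origin. Assumption~\ref{a:kra} is Assumption 2 of \cite{KCRL} with the metric normalized, so that $\epsilon=\bar\epsilon/\|M\|$ in their notation. It forces $M_*\succeq\epsilon I$.

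Assumption~\ref{a:data} replaces persistent excitation and is used only for Taylor-KCRL. It does not refer to the features. Independent draws from any density on $\Omega$ satisfy it with $k=1$. It also holds on one trajectory with independent uniform inputs, provided that from every state the set reachable in exactly $k-1$ steps has positive volume (Appendix~\ref{app:acc}).

We begin with the deterministic part of the argument, which is a quantitative form of \cite[Theorems 1 and 2]{KCRL}.

\begin{proposition}[Stability under Modeling Error]\label{prop:stab}
Let Assumptions~\ref{a:reg} and~\ref{a:kra} hold.

(i) Suppose that $0\prec M\preceq I$ and $G(x,\theta)^\top MG(x,\theta)-M\preceq-aI$ on $\X$, with $a>0$. Then
\begin{equation}\label{eq:contr}
\|F_\theta(x)-F_\theta(y)\|_M\le\|x-y\|_M-\tfrac a2\|x-y\|\le(1-\tfrac a2)\|x-y\|_M
\end{equation}
for all $x,y\in\X$, and $g_\theta$ is stabilizing.

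(ii) Suppose that $\sup_\Omega\|\partial\hat F-\partial F\|\le B/(12\Lambda)$. Then \eqref{eq:lmi} is feasible, and every feasible pair satisfies the hypothesis of (i) with $a=\epsilon/4$.
\end{proposition}
\begin{proof}
(i) For $v\ne0$ we have $\|v\|_M\le\|v\|$, so
\[
\|Gv\|_M\le\sqrt{\|v\|_M^2-a\|v\|^2}\le\|v\|_M-\frac{a\|v\|^2}{2\|v\|_M}\le\|v\|_M-\frac a2\|v\| .
\]
Take $v=x-y$ and integrate along the segment from $y$ to $x$. This gives \eqref{eq:contr}, and Banach's fixed point theorem gives stability.

(ii) We have $\|\hat G-G\|\le(1+L_u)B/(12\Lambda)=\epsilon/12$. If one of these two matrices, say $G_1$, satisfies $G_1^\top MG_1\preceq M\preceq I$, then $\|M^{1/2}G_1\|\le1$. In that case
\[
\|\hat G^\top M\hat G-G^\top MG\|\le 2(\epsilon/12)+(\epsilon/12)^2\le\epsilon/4 .
\]
Apply this first to $(\theta_*,M_*)$ and then to an arbitrary feasible pair.
\end{proof}

The truncation error in \eqref{eq:tail} decays factorially. The next result shows that exponentially weak excitation is therefore enough.

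\begin{proposition}[Approximation Error of the Jacobian]\label{prop:jac}
If $S\succeq\tau e^{-Am}I$, then, with $C$ depending also on $A$,
\[
\sup_\Omega\|\partial\hat F-\partial F\|\le C^m\left(\frac{B}{\sqrt{m!}}+\Big\|\frac1\tau\sum_{t=1}^\tau z(\phi_t)w_t^\top\Big\|_F\right).
\]
\end{proposition}
\begin{proof}
Let $Z$ have columns $z(\phi_t)$, so that $\|S^{-1}Z\|=\lambda_{\min}(S)^{-1/2}$. By \eqref{eq:ls}, $\hat W-W_*=S^{-1}\sum_tz(\phi_t)(r(\phi_t)+w_t)^\top$. Hence
\[
\|\hat W-W_*\|_F\le e^{Am/2}\sup_\Omega\|r\|+e^{Am}\Big\|\frac1\tau\sum_tz(\phi_t)w_t^\top\Big\|_F .
\]
Now use $\partial\hat F-\partial F=(\hat W-W_*)^\top\partial z-\partial r$ and \eqref{eq:tail}.
\end{proof}

At least $D$ samples are needed for $S$ to be invertible. Slightly more than $D$ already provide the required excitation.

\begin{proposition}[Excitation with Almost No Oversampling]\label{prop:exc}
Let Assumption~\ref{a:data} hold, fix $\eta\in(0,1]$, and put $J=\lceil(1+\eta)D\rceil$. There are constants $A,c>0$ such that, for all $m\ge1$ and $t\ge0$,
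\[
\PP\Big(\sum_{j=1}^Jz(\phi_{t+jk})z(\phi_{t+jk})^\top\succeq e^{-Am}I\ \Big|\ \mathcal F_t\Big)\ge1-e^{-cD}.
\]
\end{proposition}
\begin{proof}
Let $q=\eta/8$, and choose $v_0>0$ with $\omega(v_0)\le q$. For a unit vector $a\in\R^D$ we have $a^\top z=e^{-\|\phi\|^2/2}P$ with $\|P\|_1\ge1$. Thus $\sup_\Omega|P|\ge C^{-m}$ by \eqref{eq:coef}. By \eqref{eq:remez}, there is a constant $C_1$ such that, for every unit vector $a$,
\begin{equation}\label{eq:small}
\vol\{\phi\in\Omega:|a^\top z(\phi)|<e^{-C_1m}\}\le v_0 .
\end{equation}

Put $\lambda=e^{-Am}$, $z_j=z(\phi_{t+jk})$ and $V_j=\lambda I+\sum_{i\le j}z_iz_i^\top$. Let $a_j$ be a measurably chosen unit eigenvector for the least eigenvalue of $V_{j-1}$. Call $j$ good if $|a_j^\top z_j|\ge e^{-C_1m}$. By \eqref{eq:small}, this has probability at least $1-q$ given $\mathcal F_{t+(j-1)k}$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-2q^2J}$ there are at least $(1-2q)J\ge(1+\eta/2)D$ good indices.

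Suppose that this event occurs and the claimed matrix inequality fails. Then $\lambda_{\min}(V_{j-1})<2\lambda$ for all $j\le J$. The determinants of the $V_j$ never decrease, and at a good index
\[
\frac{\det V_j}{\det V_{j-1}}=1+z_j^\top V_{j-1}^{-1}z_j\ge\frac{(a_j^\top z_j)^2}{2\lambda}\ge e^{(A-2C_1-1)m}.
\]
On the other hand, \eqref{eq:tail} gives $\|V_J\|\le e^{C_2m}$ with $C_2$ independent of $A$. Thus $\det V_J/\det V_0\le e^{(A+C_2)mD}$. For $A>2C_1+1$ the two bounds imply
\[
(1+\eta/2)(A-2C_1-1)\le A+C_2 ,
\]
which is false when $A$ is a large enough constant.
\end{proof}

These three propositions give the sample complexity bound.

\begin{theorem}[Finite Sample Stabilization]\label{thm:main}
Let Assumptions~\ref{a:reg}--\ref{a:data} hold. Fix $\eta\in(0,1]$, set $m=\lceil(1+\eta)m_\Lambda\rceil$, and let $\Lambda\ge\Lambda_0(d,R,k,\omega,\eta)$.

(a) Run Taylor-KCRL on
\[
\tau=k\lceil(1+\eta)D\rceil=\big((1+\eta)^{d+1}+o(1)\big)\,kN_\Lambda
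\]
transitions. With probability at least $1-e^{-cN_\Lambda}$, the constraint \eqref{eq:lmi} is feasible and every feasible pair $(\theta,M)$ gives a stabilizing policy. Its closed loop contracts $\|\cdot\|_M$ by the factor $1-\epsilon/8$ on all of $\X$.

(b) Suppose that $w_t$ is $\mathcal F_{t+1}$-measurable, with coordinates that are centered and $\sigma$-sub-Gaussian given $\mathcal F_t$. For $\delta\in(0,1)$, the same conclusion holds with probability at least $1-\delta$ whenever
\[
\tau\ge\Lambda^\eta\left(1+\frac{\sigma^2(1+L_u)^2}{\epsilon^2}\right)\log\frac2\delta .
\]
\end{theorem}
\begin{proof}
(a) Since $\tau\le C^m$, Proposition~\ref{prop:exc} gives $S\succeq\tau C^{-m}I$ with the stated probability. By Proposition~\ref{prop:jac} and \eqref{eq:stirling}, the Jacobian error is at most $B\Lambda^{-1-\eta+o(1)}$. Proposition~\ref{prop:stab} now applies.

(b) The data contain $n_b=\lfloor\tau/(kJ)\rfloor$ disjoint blocks of length $kJ=\Lambda^{o(1)}$. Given the past, each block satisfies the matrix inequality of Proposition~\ref{prop:exc} with probability at least $3/4$. At least half of them do so, except with probability $e^{-n_b/8}\le\delta/2$. In that case $S\succeq\tau C^{-m}I$.

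Each entry of $\sum_tz(\phi_t)w_t^\top$ is a martingale with $C^m\sigma$-sub-Gaussian increments. By a union bound, with probability at least $1-\delta/2$ all $nD$ entries have modulus at most $C^m\sigma\sqrt{2\tau\log(4nD/\delta)}$. The noise term in Proposition~\ref{prop:jac} is then at most $\Lambda^{o(1)}\sigma\sqrt{\log(2/\delta)/\tau}\le B\Lambda^{-1-\eta/2+o(1)}$. We conclude as in (a).
\end{proof}

Letting $\eta\to0$ slowly in (a), we find that $(1+o(1))kN_\Lambda$ samples succeed with probability at least $1-1/\Lambda$. Here we use $N_\Lambda/\log\Lambda\to\infty$, which holds because $d\ge2$.

We next remove Assumption~\ref{a:data}. In this part $\kappa$ may be any positive definite $C^\infty$ kernel on $\R^d$, with $\psi(\phi)=\kappa(\phi,\cdot)$. The representation $F=\mathsf W\psi$ with $\|\mathsf W\|\le B$ still holds. A \emph{normalized secant} is a vector $(\psi(\phi)-\psi(\phi'))/\|\phi-\phi'\|$ with $\phi\ne\phi'$ in $\Omega$. It is an average of unit directional derivatives of $\psi$. Let $U_\Lambda$ be the greatest length of a sequence of normalized secants, each at distance more than $1/(8\Lambda)$ from the span of its predecessors.

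\begin{proposition}[Number of Informative Secants]\label{prop:sec}
For the Gaussian kernel, $U_\Lambda\le((1+1/d)^d+o(1))N_\Lambda$. For every $C^\infty$ kernel, $U_\Lambda\le\Lambda^{o(1)}$.
\end{proposition}
\begin{proof}
By Gram--Schmidt, the first $N$ vectors of such a sequence span a parallelepiped of volume at least $(8\Lambda)^{-N}$.

For the Gaussian kernel, let $a_j=\max_{i\ge j}(4R)^i/\sqrt{i!}$. The sequence $(4R)^j/\sqrt{j!}$ rises from $1$ to at most $e^{8R^2}$ and then falls, so $a_j\le C^{j+1}j^{-j/2}$. Let $\mathsf A$ multiply the $j$th block of $\ell^2$ by $a_j$. By \eqref{eq:block}, each normalized secant equals $\mathsf Ay$ with $\|y\|\le2$. An operator expands $D$-dimensional volume by at most the product of its $D$ largest singular values. Hence $U_\Lambda\ge D=\binom{m+d}{d}$ implies
\[
(8\Lambda)^{-D}\le2^D\prod_{|\alpha|\le m}a_{|\alpha|}.
\]
By symmetry among $\alpha_1,\dots,\alpha_d$ and $m-|\alpha|$, the average of $|\alpha|$ is $\bar m=dm/(d+1)$. Taking logarithms and using the convexity of $j\log j$ gives
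\[
\tfrac12\bar m\log\bar m\le\log\Lambda+C(\bar m+1).
\]
For fixed $\eta>0$ and large $\Lambda$, this fails at $m=\lceil(1+\eta)(1+1/d)m_\Lambda\rceil$. The first claim follows from \eqref{eq:stirling}.

For a general $C^\infty$ kernel, $\psi$ is a $C^\infty$ map into $\HH$ \cite[Section 4.3]{SC}. Fix an integer $s\ge1$, and let constants depend on $s$ and $\kappa$. Cover $\Omega$ by $\mathcal O(h^{-d})$ cubes of side $h\le1$. The derivatives of $\psi$ of order at most $s$ at their centers span a space of dimension at most $N=\lceil Ch^{-d}\rceil$. By Taylor's theorem, every normalized secant lies within $Ch^s$ of this space. It also has norm at most $C$.

Consider the operator whose columns are $2N$ normalized secants. Its squared singular values sum to at most $CN$, and the smallest $N$ of them sum to at most $CNh^{2s}$. By the arithmetic--geometric mean inequality, its Gram determinant is at most $(Ch^{2s})^N$. This is less than $(8\Lambda)^{-4N}$ for $h=c\Lambda^{-2/s}$. Thus $U_\Lambda<2N\le C\Lambda^{2d/s}$, and $s$ is arbitrary.
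\end{proof}

\begin{theorem}[Regulation without Excitation]\label{thm:online}
Let Assumptions~\ref{a:reg} and~\ref{a:kra} hold for a $C^\infty$ kernel, and run Secant-KCRL from any state in $\X$. Its constraint is always feasible, and it makes at most $U_\Lambda$ updates. For the Gaussian kernel and large $\Lambda$, this is at most $eN_\Lambda$. For every $\rho\in(0,1]$,
\[
\#\{t:\|x_{t+1}-x_t\|>\rho\}\le(U_\Lambda+1)\Big(2+\frac4\epsilon\log\frac{2R}{\rho\sqrt\epsilon}\Big).
\]
If the last epoch begins at time $t_*$, then the last policy has an equilibrium $x_e$ such that
\[
\|x_t-x_e\|\le8R\epsilon^{-3/2}(1-\epsilon/4)^{t-t_*}\qquad\text{for all }t\ge t_* .
\]
\end{theorem}
\begin{proof}
Since $M\preceq I$, the numbers $\|\mathsf Wv\|_M$ and $\|\mathsf W\Pi v\|_M$ differ by at most $B\|v-\Pi v\|$. Together with \eqref{eq:contr}, this shows that $(\theta_*,M_*)$ always satisfies \eqref{eq:opt}. It also shows that every feasible pair satisfies
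\begin{equation}\label{eq:true}
\|F_\theta(x)-F_\theta(y)\|_M\le\|x-y\|_M-\tfrac\epsilon2\|x-y\|+2B\|v-\Pi v\| .
\end{equation}
Suppose that \eqref{eq:test} fails. Then $x_{t+1}\ne x_t$, since otherwise both sides vanish. Applying \eqref{eq:true} to $(x_{t+1},x_t)$ gives
\[
\|v-\Pi v\|>\frac{\epsilon}{8B}\|x_{t+1}-x_t\|\ge\frac{\|\phi_{t+1}-\phi_t\|}{8\Lambda}.
\]
After normalization, the stored vectors therefore form a sequence of the kind counted by $U_\Lambda$.

Let $\Delta_1,\Delta_2,\dots$ be the state increments of one epoch. Each passed test gives $\|\Delta_{i+1}\|_M\le(1-\epsilon/4)\|\Delta_i\|_M$. Hence $\|\Delta_i\|\le2R\epsilon^{-1/2}(1-\epsilon/4)^{i-1}$, except possibly for the last increment of a finite epoch. This proves the counting bound. In the last epoch the increments are summable, so $x_t$ converges, and its limit is an equilibrium by continuity. Summing the geometric tail gives the final inequality.
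\end{proof}

\begin{remark}
Theorem~\ref{thm:online} concerns the actual trajectory. It does not bound $t_*$, and it does not certify the last policy at unvisited states. Such a certificate is impossible without excitation, since the systems in Theorem~\ref{thm:lower} reveal nothing when started at the origin. With a simulator, one can instead query secants with normalized residual above $1/(8\Lambda)$ until none remains. By \eqref{eq:true}, every feasible policy is then stabilizing. So $2U_\Lambda\le\Lambda^{o(1)}$ queries suffice for every $C^\infty$ kernel.
\end{remark}

Finally, we return to the Gaussian kernel and show that Theorem~\ref{thm:main} is optimal. A \emph{$\tau$-query learner} is a randomized algorithm that evaluates $F$ at $\tau$ adaptively chosen points of $\Omega$ and returns a feedback. This includes learning from trajectories.

\begin{theorem}[Lower Bounds]\label{thm:lower}
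Fix $n,p\ge1$ and $\gamma\in(0,1)$. Let $\X=[-1,1]^n$, $\U=[-2,2]^p$ and $B=L_u=\log^{2d}(1/\epsilon)$, with $\epsilon$ sufficiently small. Call a system \emph{valid} for a policy class if Assumptions~\ref{a:reg} and~\ref{a:kra} hold with $M_*=I$.

(a) There is a policy class with the following property. For every $\tau$-query learner that returns a member of the class, some valid system is stabilized with probability at most $(1+\gamma)(\tau+1)/N_\Lambda$.

(b) Take the class of all continuously differentiable $L_u$-Lipschitz policies, and allow the learner to return any continuous map $\X\to\U$. If $\tau\le(1-\gamma)4^{-d}N_\Lambda$, then some valid system is stabilized with probability at most $\gamma$.

(c) In the setting of (b), add independent $\mathcal N(0,\sigma^2I)$ noise to the answers. Stabilizing every valid system with probability at least $3/4$ requires $\tau\ge c\sigma^2/\epsilon^2$.
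\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses systems of the form $x_{t+1}=\mu(\phi_t)x_t$ with $\mu$ close to $1$, for which a wrong feedback creates a second equilibrium. For these parameters, Theorems~\ref{thm:main}(a) and~\ref{thm:lower}(a) determine the worst-case number of samples at confidence $1-1/\Lambda$: it is $(1+o(1))N_\Lambda$. In particular, adaptive experiments are asymptotically no better in the worst case than independent samples from a fixed small ball.

\section{Conclusions and Future Work}
For Gaussian kernel dynamics, we have replaced the $\tilde{\mathcal O}(\epsilon^{-6})$ bound of \cite{KCRL} by a polylogarithmic bound with an optimal leading constant. We have also shown that a comparable number of updates regulates the plant without excitation.

Several questions remain. Our estimates are asymptotic in fixed dimension, and $\Lambda_0$ may be large. The lower bounds concern Definition~\ref{def:stab} and use polylogarithmic $B$ and $L_u$. This does not change the asymptotics of $N_\Lambda$, but we do not know whether the bounds hold for constant $B$ and $L_u$. We also do not know whether the factor $k$ is necessary on a single trajectory. Finally, it would be useful to identify policy classes for which \eqref{eq:lmi} and \eqref{eq:opt} can be solved efficiently.

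\appendix
\section{Proof for Accessible Systems}\label{app:acc}
\begin{proposition}
Let Assumption~\ref{a:reg} hold. Suppose that, from every $x\in\X$, the states reachable in exactly $k-1$ steps form a set of positive volume. Then a trajectory driven by independent inputs, uniform on $\U$, satisfies Assumption~\ref{a:data} with a function $\omega$ that depends on the system.
\end{proposition}
\begin{proof}
Let $\mathcal F_t$ be generated by $x_1,u_1,\dots,u_t$. Given $\mathcal F_t$, the state $x=x_{t+1}$ is known, and $\phi_{t+k}=\Phi_x(\mathbf u)$ with $\mathbf u$ uniform on $\U^k$. The map $\Phi$ is jointly analytic in $(x,\mathbf u)$. The image of $\Phi_x$ has positive volume, so by Sard's theorem its Jacobian has rank $d$ somewhere. By analyticity it has rank $d$ almost everywhere.

Fix $q>0$ and $\bar x\in\X$. Choose a compact set of interior regular points of $\Phi_{\bar x}$ with probability at least $1-q$. At each of its points, append $kp-d$ coordinates of $\mathbf u$ to $\Phi_{\bar x}$ so that the Jacobian becomes invertible. On a small ball around that point, and for all $x$ near $\bar x$, the extended Jacobian differs from this matrix by at most half of its least singular value. The extended map is then injective on the ball, with determinant bounded away from zero.

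Finitely many such balls cover the compact set. A change of variables gives $\PP(\Phi_x(\mathbf u)\in E)\le q+C_q\vol E$ for all $x$ near $\bar x$. By compactness of $\X$, one constant $C_q$ works for all $x$. Take $\omega(v)=\inf_{q>0}(q+C_qv)$.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}
In this appendix $R=2\sqrt d$, and subscripts on $x,u,\phi$ denote coordinates. Since $\Lambda=\epsilon^{-1-o(1)}$, the first two estimates in \eqref{eq:stirling} hold with $1/\epsilon$ in place of $\Lambda$. Fix $\eta\in(0,1/8)$, small in terms of $\gamma$ and $d$.

We write $X\lesssim Y$ for $X\le\epsilon^{-o(1)}Y$ as $\epsilon\to0$, uniformly over all points and parameters under discussion. If $\deg P=\mathcal O(m_\Lambda)$, then $P$ and its derivatives of order at most three have modulus $\lesssim\|P\|_1$ on $\Omega$.

\subsection{A Family of Marginal Systems}
Let $L=\lceil\log(1/\epsilon)\rceil$ and
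\[
b(x)=\prod_{i=1}^n(1-x_i^2),\qquad \chi(\phi)=e^{-\|\phi\|^2/2}\sum_{j=0}^L\frac{(\|\phi\|^2/2)^j}{j!}.
\]
For a polynomial $h$, define
\[
F^h(\phi)=\mu(\phi)\,x,\qquad \mu(\phi)=(1-2\epsilon)\chi(\phi)+e^{-\|\phi\|^2/2}b(x)h(\phi).
\]

\begin{proposition}\label{prop:hard}
Suppose that $\deg h\le(1-4\eta)m_\Lambda+2$ and $\|h\|_1\lesssim\epsilon^{1-3\eta}$. For small $\epsilon$, the following hold.

(i) $\|F^h\|_\HH\le B$ and $F^h(\X\times\U)\subseteq\X$.

(ii) Let $g:\X\to\U$ be continuously differentiable and $L_u$-Lipschitz, with $\|h(\cdot,g(\cdot))\|_{C^1(\X)}\lesssim\epsilon^{1+\eta}$. Then $g$ satisfies the inequality of Assumption~\ref{a:kra} with $M_*=I$.

(iii) If a continuous $g:\X\to\U$ stabilizes $F^h$, then $b(x)h(x,g(x))\le3e^{2d}\epsilon$ on $\X$.
\end{proposition}
\begin{proof}
As a function of $s=\|\phi\|^2/2$, $\chi$ equals $1$ at $s=0$ and has derivative $-e^{-s}s^L/L!$. On $\Omega$ we therefore have $0\le1-\chi\le\epsilon^2$ and $\|\partial\chi\|\le\epsilon^2$.

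(i) The polynomial factor of $\chi$ is $\sum_{|\beta|\le L}\phi^{2\beta}/(2^{|\beta|}\beta!)$, and $(2\beta)!\le4^{|\beta|}\beta!^2$. By \eqref{eq:norm}, $\|\chi x_i\|_\HH^2\le(2L+1)(L+1)^d=o(B^2)$. Also
\[
\|e^{-\|\phi\|^2/2}bhx_i\|_\HH\le2^n\sqrt{(\deg h+2n+1)!}\,\|h\|_1\lesssim\epsilon^{\eta}.
\]
This proves the norm bound. Since $|h|\le1/2$ on $\Omega$, we have $0\le\mu\le1+b/2$ on $\X\times\U$. Hence $|F^h_i|\le|x_i|(3-x_i^2)/2\le1$.

(ii) Let $\mu_g(x)=\mu(x,g(x))$. Since $L_u\lesssim1$, the function $\mu_g-(1-2\epsilon)$ has $C^1$ norm $o(\epsilon)$. The closed-loop Jacobian $G=\mu_gI+x\nabla\mu_g^\top$ thus has norm at most $1-\epsilon$, and $G^\top G-I\preceq-\epsilon I$.

(iii) The origin is an equilibrium, and $\mu_g<1$ on the boundary of $\X$. Suppose that $\mu_g(x)\ge1$ for some $x\ne0$. Moving outward along the ray through $x$, we meet a point with $\mu_g=1$. This is a second equilibrium, which contradicts Definition~\ref{def:stab}. By continuity, $\mu_g\le1$ on all of $\X$. Therefore $e^{-\|\phi\|^2/2}bh\le3\epsilon$ on the graph of $g$.
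\end{proof}

In parts (a) and (b) of Theorem~\ref{thm:lower}, we draw a parameter $\xi\sim\mathcal N(0,I_N)$, where $N\to\infty$ and $N\lesssim1$. Call $\xi$ \emph{bounded} if $\|\xi\|_\infty\le N$. This fails with probability at most $2Ne^{-N^2/2}$. The value $F(\phi)$ will depend on $\xi$ only through a linear functional $q_\xi(\phi)$, which we reveal to the learner.

Let $\Pi_t$ be the projection onto the span of the first $t$ queried functionals. It is determined by the learner's random seed and the first $t-1$ answers. By induction on $t$, the conditional law of $\xi$ given the seed and the first $t$ answers is
\begin{equation}\label{eq:post}
\mathcal N(\Pi_t\xi,\ I-\Pi_t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
\emph{The systems.} Let $m=\lfloor(1-4\eta)m_\Lambda\rfloor$, and split the interpolation points as $\zeta_\alpha=(\bar x_\alpha,\bar u_\alpha)$. Index $\xi$ by $\mathcal A=\{\alpha:|\alpha|\le m,\ \bar x_\alpha\ne0\}$, so that
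\[
N=\binom{m+d}{d}-\binom{m+p}{p}=((1-4\eta)^d+o(1))N_\Lambda .
\]
Put $P_\xi=\sum_{\alpha\in\mathcal A}\xi_\alpha\ell_\alpha$ and
\[
q_\xi(x,u)=P_\xi(x,u)-\frac{\int_\X b(y)P_\xi(y,u)\,dy}{\int_\X b(y)\,dy}.
\]
The point $(0,\bar u_\alpha)$ is an interpolation point whose index is outside $\mathcal A$. Hence
\begin{equation}\label{eq:q}
\int_\X b(x)q_\xi(x,u)\,dx=0,\qquad q_\xi(\bar x_\alpha,\bar u_\alpha)-q_\xi(0,\bar u_\alpha)=\xi_\alpha .
\end{equation}
Let $\nu(s)=\frac1{m!}\prod_{j=0}^m(2ms-j)$. Then $\|\nu\|_1\le C^m$, and at the root $j/(2m)$ we have $|\nu'|=2m/\binom mj\ge2^{-m}$. Define
\[
h_\xi=\epsilon^{1-3\eta}\big(\nu(u_1)+\epsilon^{2\eta}q_\xi(x,u)\big).
\]
For bounded $\xi$, \eqref{eq:coef} gives $\|q_\xi\|_1\lesssim1$, so Proposition~\ref{prop:hard} applies.

\emph{The policies.} Let $\mathcal I$ be the set of reals within $N^{-3}/2$ of the lattice $\mathbb Z/N$. Let $\mathcal I'$ be the set of reals within $N^{-4}$ of $\mathcal I$. The policy class consists of the maps
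\[
g_{\alpha,\xi'}(x)=\bar u_\alpha-\epsilon^{2\eta}\,\frac{q_{\xi'}(x,\bar u_\alpha)}{\nu'(\bar u_{\alpha,1})}\,e_1,\qquad \alpha\in\mathcal A,\quad \xi'\text{ bounded},\quad \xi'_\alpha\in\mathcal I .
\]
The correction to $\bar u_\alpha$ has $C^1$ norm $\lesssim\epsilon^{2\eta}$, so these policies take values in $\U$ and are $L_u$-Lipschitz. Since $\nu(\bar u_{\alpha,1})=0$, Taylor's formula in $u_1$ gives, for bounded $\xi$,
\begin{equation}\label{eq:cancel}
\big\|h_\xi(\cdot,g_{\alpha,\xi'}(\cdot))-\epsilon^{1-\eta}q_{\xi-\xi'}(\cdot,\bar u_\alpha)\big\|_{C^1(\X)}\lesssim\epsilon^{1+\eta}.
\end{equation}
Let $\Xi$ be the set of bounded $\xi$ having some coordinate $\xi_\alpha\in\mathcal I$. For such $\xi$, the policy $g_{\alpha,\xi}$ belongs to the class. By \eqref{eq:cancel} and Proposition~\ref{prop:hard}(ii), the system $F^{h_\xi}$ is valid.

\emph{What a stabilizing policy reveals.} Suppose that $g_{\alpha,\xi'}$ stabilizes $F^{h_\xi}$, where $\xi$ is bounded. Put $f=q_{\xi-\xi'}(\cdot,\bar u_\alpha)$. By \eqref{eq:cancel} and Proposition~\ref{prop:hard}(iii), $bf\le C\epsilon^\eta$ on $\X$. Since $\int bf=0$, it follows that $\int b|f|\le C\epsilon^\eta$. By Markov's inequality, $|f|\le C\epsilon^\eta$ on at least half of $[-1/2,1/2]^n$. Then \eqref{eq:remez}, in dimension $n$, gives $\sup_\X|f|\lesssim\epsilon^\eta$. By \eqref{eq:q}, $|\xi_\alpha-\xi'_\alpha|\le N^{-4}$ for small $\epsilon$. Thus $\xi_\alpha\in\mathcal I'$.

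\emph{Counting queries.} Let $\varphi$ be a normal density with any mean and with variance at least $1/N$. Comparing a Riemann sum with its integral gives, for every $y$,
\[
\Big|\frac1N\sum_{j\in\mathbb Z}\varphi(y+j/N)-1\Big|\le\frac1N\int|\varphi'|\le N^{-1/2}.
\]
Hence $\varphi$ gives mass $(1+o(1))N^{-2}$ to each of $\mathcal I$ and $\mathcal I'$, uniformly. In particular, $\PP(\xi\in\Xi)=(1+o(1))/N$.

Let $\hat\alpha$ be the index of the returned policy, and append the functional $\xi\mapsto\xi_{\hat\alpha}$ as query $\tau+1$. Let $t_\alpha$ be the first $t\le\tau+1$ with $\|\Pi_te_\alpha\|^2>1-1/N$, or $\infty$ if there is none. Then $t_{\hat\alpha}<\infty$. Since $\operatorname{tr}\Pi_{\tau+1}\le\tau+1$, at most $(\tau+1)/(1-1/N)$ indices have $t_\alpha<\infty$.

The event $\{t_\alpha=t\}$ is determined by the seed and the first $t-1$ answers. On this event, \eqref{eq:post} shows that $\xi_\alpha$ is conditionally normal with variance at least $1/N$. Therefore
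\[
\PP(\xi_{\hat\alpha}\in\mathcal I')\le\sum_{\alpha}\sum_{t\le\tau+1}\PP(t_\alpha=t,\ \xi_\alpha\in\mathcal I')\le\frac{1+o(1)}{N^2}\sum_\alpha\PP(t_\alpha<\infty)\le(1+o(1))\frac{\tau+1}{N^2}.
\]
Dividing by $\PP(\xi\in\Xi)$, we see that the average success probability over $\Xi$ is at most $(1+o(1))(\tau+1)/N$. The claim follows when $\eta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\emph{The systems.} Let $l=\lfloor(1-4\eta)m_\Lambda/4\rfloor$, $K=2l+1$ and $N=\binom{l+d}{d}$. For small $\eta$ and $\epsilon$, \eqref{eq:stirling} gives $\tau<N$. Let $T_j$ be the Chebyshev polynomials, which satisfy $\|T_j\|_1\le3^j$. With the convention $u_0=x_1$, define
\[
q_\xi(\phi)=\sum_{|\alpha|\le l}\xi_\alpha\prod_{i=1}^dT_{\alpha_i}(\phi_i),\qquad H_i=u_i-T_K(u_{i-1})\quad(1\le i\le p),
\]
\[
h_\xi=\epsilon^{1-3\eta}\Big(\sum_{i<p}H_i^2+(H_p-\epsilon^\eta q_\xi)^2\Big).
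\]
The degree of $h_\xi$ is at most $4l+2$, so Proposition~\ref{prop:hard} applies for bounded $\xi$.

All the $H_i$ vanish on the graph of $g_0(x)=(T_K(x_1),T_{K^2}(x_1),\dots,T_{K^p}(x_1))$. The policy
\[
g_\xi(x)=g_0(x)+\epsilon^\eta q_\xi(x,g_0(x))\,e_p
\]
takes values in $\U$ and has Lipschitz constant at most $\sqrt pK^{2p}+o(1)\le L_u$. On its graph, $H_i=0$ for $i<p$, and
\[
H_p-\epsilon^\eta q_\xi=\epsilon^\eta\big(q_\xi(x,g_0(x))-q_\xi(x,g_\xi(x))\big).
\]
The right side has $C^1$ norm $\lesssim\epsilon^{2\eta}$. Thus $h_\xi(\cdot,g_\xi(\cdot))$ has $C^1$ norm $\lesssim\epsilon^{1+\eta}$, and $F^{h_\xi}$ is valid for every bounded $\xi$.

\emph{The values on one graph determine $\xi$.} Let $Q=K^{p+1}$. Let $\mathcal G\subset\X$ consist of the points with $x_i=\cos\vartheta_i$, where each $\vartheta_i$ belongs to $\{(2j-1)\pi/(2Q):1\le j\le Q\}$. On $\mathcal G$ we have $b\ge Q^{-2n}$. Averaging an even trigonometric polynomial of degree less than $2Q$ over these angles gives its constant term.

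On the graph of $g_0$, the basis function with index $\alpha$ equals
\[
\prod_{i=0}^p\cos(a_iK^i\vartheta_1)\prod_{i=2}^n\cos(\alpha_i\vartheta_i),
\]
where $a_0,\dots,a_p$ are the entries of $\alpha$ attached to $x_1,u_1,\dots,u_p$. The frequencies of the first product are $\sum_i\pm a_iK^i$, which have modulus less than $Q/2$. Each of them determines $(a_0,\dots,a_p)$, because expansions in base $2l+1$ with digits in $\{-l,\dots,l\}$ are unique. The basis functions are therefore orthogonal under the uniform measure on $\mathcal G$, with mean squares at least $2^{-d}$. Consequently, for all $\xi\in\R^N$,
\begin{equation}\label{eq:norming}
\|\xi\|\le2^{d/2}\max_{x\in\mathcal G}|q_\xi(x,g_0(x))| .
\end{equation}

\emph{What a stabilizing feedback reveals.} Let a continuous $g$ stabilize $F^{h_\xi}$, where $\xi$ is bounded. Fix $x\in\mathcal G$. At the point $(x,g(x))$, Proposition~\ref{prop:hard}(iii) gives
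\[
|H_i|\lesssim\epsilon^{3\eta/2}\quad(i<p),\qquad |H_p-\epsilon^\eta q_\xi|\lesssim\epsilon^{3\eta/2}.
\]
In particular $|H_i|\lesssim\epsilon^\eta$ for all $i\le p$. The Lipschitz constant of $T_K$ on $[-2,2]$ is $\lesssim1$, so induction on $i$ gives $\|g(x)-g_0(x)\|\lesssim\epsilon^\eta$. It follows that
\[
\big|q_\xi(x,g_0(x))-\epsilon^{-\eta}H_p(x,g(x))\big|\lesssim\epsilon^{\eta/2}.
\]
The second term does not depend on $\xi$. By \eqref{eq:norming}, the bounded parameters stabilized by a given $g$ form a set of diameter $\lesssim\epsilon^{\eta/2}$.

Since $\tau<N$, \eqref{eq:post} shows that $\xi$ is conditionally standard normal along some unit vector when the learner returns $g$. The probability that $\xi$ lies in the above set is therefore $\lesssim\epsilon^{\eta/2}$. As $\xi$ is bounded with probability $1-o(1)$, some valid system is stabilized with probability $o(1)$. \qed

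\subsection{Proof of Theorem~\ref{thm:lower}(c)}
Take $h_\pm=4e^{2d}\epsilon(1\pm u_1)$. Under the constant policy $\mp e_1$, the polynomial $h_\pm$ vanishes, so both systems are valid. Since $h_++h_-=8e^{2d}\epsilon$ and $b(0)=1$, Proposition~\ref{prop:hard}(iii) shows that no continuous feedback stabilizes both. For a successful learner, the two laws of the transcript therefore have total variation distance at least $1/2$.

On $\Omega$ we have $\|F^{h_+}-F^{h_-}\|\le C\epsilon$. By the chain rule, the Kullback--Leibler divergence between the two laws is at most $C\tau\epsilon^2/\sigma^2$. Pinsker's inequality gives $\tau\ge c\sigma^2/\epsilon^2$. \qed

\end{document}
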